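# Stable Arms and Traps: A Necessary and Sufficient Condition for Learning Arbitrarily Misspecified Linear Bandits by Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that fits a badly wrong linear model often finds the best arm anyway. Existing theory gives only sufficient conditions for this. We give an exact condition for least squares with $\varepsilon$-greedy exploration, $\varepsilon_t=1/\sqrt t$, when near-ties are broken by a softmax of vanishing temperature. Each arm is assigned one convex quadratic program, whose solution determines whether the arm is *stable*. For almost every instance satisfying a half-space condition, with no bound on the misspecification, the estimate converges almost surely and play concentrates on one arm. The possible limit arms are exactly the stable ones. Regret is therefore sublinear if and only if no suboptimal arm is stable, which can be checked in polynomial time. In that case we obtain the exact $\sqrt T$ constant. The condition is also necessary when the greedy step is an exact argmax. Finally, for $K$ arms with uniform random means and proportionally many uninformative features, the limit arm is $O(\log K/K)$-optimal with high probability.

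## 1 INTRODUCTION

Value-based algorithms fit a reward model and then mostly play the arm that it ranks first. When the model is misspecified, the fit depends on which arms have been played. Banerjee and Gopalan [2026] call an instance *robust* if every weighted least-squares fit ranks the optimal arm first, and show that $\varepsilon$-greedy has sublinear regret on such instances. Their experiments also find many successful instances that are not robust. They ask whether a weaker condition tied to the algorithm's own trajectory suffices, whether it can be verified, and how often it holds.

We answer these questions with a test. For an arm $k$, take the best least-squares fit among the models that predict the mean of $k$ correctly and rank no *worse* arm above $k$. Call $k$ *stable* if this fit also ranks every *better* arm below $k$.

The asymmetry comes from the dynamics. A worse arm that rises to the top gets played and is pushed back down, so it acts as a constraint. A better arm that rises to the top gets played and is pushed further up.

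**Contribution and Organization of the Paper.** Section 2 defines stable arms. Section 3 shows that $\varepsilon$-greedy with softened ties converges almost surely, and that its possible limits are exactly the stable arms. This gives a necessary and sufficient condition for sublinear regret, a polynomial-time test, and the exact asymptotic regret. For the exact argmax we prove necessity only. Section 4 shows that near-optimal behavior is typical in a random model where robustness is not. Proofs are in Appendices A and B.

**Related Work.** Misspecification can force linear regret in the worst case [Ghosh et al., 2017, Lattimore et al., 2020]. Positive results assume errors that are small relative to the gaps [Liu et al., 2023, Zhang et al., 2023], or robustness [Banerjee and Gopalan, 2026]. Sharp criteria are known in other settings: Slivkins et al. [2025] treat the greedy algorithm under realizability, and Mei et al. [2023] treat policy gradient methods with exact updates.

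A second line of work describes long-run behavior. Gopalan and Thoppe [2022] relate the limit points of $\varepsilon$-greedy linear Q-learning to projected Bellman equations. In economics, limits of misspecified learning are Berk–Nash equilibria, but play need not converge [Esponda and Pouzo, 2016, Esponda et al., 2021, Fudenberg et al., 2021]. Dai et al. [2026] classify misspecified Thompson sampling with two arms and two models. Guo and Xu [2025] prove convergence of misspecified Boltzmann exploration at high temperature. Our convergence theorem holds in every dimension, with both exploration and temperature tending to zero.

The proof borrows three ideas. Our potential function is related to the correspondence between soft Q-learning and policy gradients [O'Donoghue et al., 2017, Schulman et al., 2017]. We use asymptotic pseudo-trajectories [Benaïm, 1999]. We also use the principle that noise prevents convergence to saddles [Pemantle, 1990], which we prove directly for our setting.

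**Illustrative Example.** Let $\varphi_1=(1,0)$, $\varphi_2=(0,1)$ and $\varphi_3=(1,1)$. No instance with positive means and best arm 1 is robust, because interpolating arms 1 and 2 ranks arm 3 first.

For $\mu=(6,2,3)$, even the uniformly weighted fit picks arm 3. However, the test for arm 3 predicts $(3.5,-0.5,3)$ and the test for arm 2 predicts $(3.5,2,5.5)$. Neither arm is stable, so the algorithm learns arm 1 almost surely.

For $\mu=(6,2,5)$, the $\ell_\infty$ misspecification error falls from $5/3$ to $1$. The test for arm 3 now predicts $(4.5,0.5,5)$. Arm 3 is stable, and the expected regret is linear.

## 2 STABLE ARMS FOR MULTI ARMED BANDITS

**Problem Setting and Notation.** There are $K>d$ arms with features $\varphi_i\in\mathbb R^d$. Pulls of arm $i$ return independent draws from a sub-Gaussian distribution with mean $\mu_i$. The optimal arm is $\star$, the gaps are $\Delta_i=\mu_\star-\mu_i$, and $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{A_t}$. Write
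$$q_i(\theta)=\varphi_i^\top\theta,\qquad r_i(\theta)=\mu_i-q_i(\theta),\qquad L(\theta)=\tfrac12\sum_i r_i(\theta)^2 .$$

The learner first pulls each arm once. After $t$ pulls, with counts $n_i(t)$ and rewards $Y_s$, it computes
$$V_t=\sum_i n_i(t)\varphi_i\varphi_i^\top,\qquad \theta_t=V_t^{-1}\sum_{s\le t}Y_s\varphi_{A_s}.$$
With probability $\varepsilon_t=t^{-1/2}$ the next arm is uniform. Otherwise the learner makes a *greedy pull*, by one of two rules.

* **Hard $\varepsilon$-greedy** pulls the first maximizer of $q_i(\theta_t)$.
* **Soft $\varepsilon$-greedy** pulls arm $i$ with probability $\sigma_i\propto\exp(q_i(\theta_t)/\tau_t)$, where $\tau_t=(\log t)^{-2}$.

Softmax is a standard smoothing of the greedy step [e.g., Meyn, 2023]. Here it eventually affects only near-ties: almost surely, all but finitely many greedy pulls have a prediction within $2/\log t$ of the largest.

**Stable Arms.** For each arm $k$, consider the strictly convex program
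$$\min_\theta L(\theta)\quad\text{subject to}\quad q_k(\theta)=\mu_k,\qquad q_j(\theta)\le\mu_k\ \text{ whenever }\mu_j<\mu_k. \tag{QP$_k$}$$

**Definition 2.1** (*Stable Arm, Trap*)**.** Arm $k$ is *stable* if (QP$_k$) is feasible and its solution $\theta^k$ satisfies $q_j(\theta^k)<\mu_k$ whenever $\mu_j>\mu_k$. A stable suboptimal arm is a *trap*.

Let $\nu^k_j\ge0$ be the Lagrange multipliers of the inequality constraints, with $\nu^k_j=0$ for unconstrained arms. Thus $\nabla L(\theta^k)+\sum_{j\ne k}\nu_j^k\varphi_j\in\operatorname{span}\varphi_k$.

For $J\subseteq[K]\setminus\{k\}$ with $|J|\le d-1$, let $\theta_{k,J}$ minimize $L$ subject to $q_i=\mu_k$ for all $i\in J\cup\{k\}$.

**Assumption 2.2** (*General Position*)**.**

(a) Any $d$ features are linearly independent, no $d+1$ lie on an affine hyperplane, and the means are distinct and nonzero.

(b) $q_j(\theta_{k,J})\ne\mu_k$ whenever $j\notin J\cup\{k\}$.

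This holds for Lebesgue-almost every instance. Indeed, for features as in (a), $q_j(\theta_{k,J})-\mu_k$ is linear in $\mu$. It is not identically zero: choose $\theta$ under which the arms of $J\cup\{k\}$ share a prediction that $j$ does not, and set $\mu_i=q_i(\theta)$.

**Assumption 2.3** (*Half-Space*)**.** $0\notin\operatorname{conv}\{\mu_i\varphi_i:i\in[K]\}$.

This holds, for example, when the means are positive and some feature coordinate is positive on all arms. It also holds on robust instances (Proposition 3.4). Neither assumption limits the misspecification.

## 3 INSTANCE DEPENDENT LIMITS AND REGRET

Say that a run *settles on* a stable arm $k$ if $\theta_t\to\theta^k$ and $n_k(t)/t\to1$.

**Theorem 3.1** (*Convergence*)**.** *Under Assumptions 2.2 and 2.3, soft $\varepsilon$-greedy almost surely settles on a stable arm. When it settles on $k$,*
$$\frac{n_j(t)}{\sqrt t}\to\frac2K\Big(1+\frac{\nu^k_j}{\mu_k-\mu_j}\Big)\qquad\text{for every }j\neq k.$$

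**Theorem 3.2** (*Every Stable Arm Occurs*)**.** *Under Assumption 2.2, both hard and soft $\varepsilon$-greedy settle on each stable arm with positive probability.*

**Corollary 3.3** (*Exact Criterion*)**.** *Under Assumptions 2.2 and 2.3, soft $\varepsilon$-greedy has $\mathbb E\,\mathrm{Reg}(T)=o(T)$ if and only if the instance has no trap. If it has no trap, then almost surely*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\sqrt T}=\frac2K\sum_{j\ne\star}\big(\Delta_j+\nu^\star_j\big).$$
*If it has a trap, both hard and soft $\varepsilon$-greedy have $\mathbb E\,\mathrm{Reg}(T)=\Omega(T)$.*

On a trap-free instance, the Lagrange multipliers therefore account for the whole leading-order cost of misspecification. For rational data the criterion is decidable in polynomial time, because each (QP$_k$) can be solved exactly in polynomial time [Kozlov et al., 1979]. The known description of robustness involves all $\binom Kd$ interpolants.

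The optimal arm is stable whenever its program is feasible. If $\mu_\star>0$, it suffices that some model ranks $\star$ first with a positive prediction, however large the errors on the other arms.

**Proposition 3.4.** *A robust instance satisfying Assumption 2.2 also satisfies Assumption 2.3, has no trap, and has $\nu^\star=0$.*

The proof of Theorem 3.1 has three steps. First, a potential function shows that the largest prediction converges, although $V_t$ may be very ill-conditioned. Second, on the slower clock that counts pulls of the non-dominant arms, $L$ is a Lyapunov function, so $\theta_t$ converges to some $\theta_{k,J}$. Third, a limit at which a better arm ties with $k$ is a saddle and has probability zero.

## 4 PREVALENCE OF GOOD BEHAVIOR

The characterization lets us study typical instances without following the dynamics. We consider features that carry no information about the rewards.

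**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and let $d=\lfloor\alpha K\rfloor$. Let the means be independent and uniform on $(0,1)$. Independently, draw standard Gaussian features and replace each first coordinate by its absolute value. There is $C=C(\alpha)$ such that, with probability at least $1-C/K$, the instance is not robust and every stable arm $k$ has*
$$\Delta_k\le C\,\frac{\log K}{K}.$$
*On this event, soft $\varepsilon$-greedy almost surely has $\lim_T\mathrm{Reg}(T)/T\le C\log K/K$.*

In this regime a constant fraction of the arms tie at the top of any candidate limit. A trap requires all of them to be worse than $k$, which is unlikely unless $k$ is nearly optimal.

## 5 DISCUSSION AND LIMITATIONS

Whether least squares learns the optimal arm is decided by $K$ constrained fits. Most sampling distributions are irrelevant, because an overestimated bad arm corrects itself when played. The lasting failure is a better arm that stays underestimated after all those corrections.

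We have not proved sufficiency for hard $\varepsilon$-greedy. The softmax is used in Sections A.2 and A.4 to exclude persistent oscillation, and we do not claim that the exact argmax excludes it. The results are asymptotic, and the probability of a given trap may be very small. Assumption 2.2 excludes tied means and structured features such as an exact intercept. We do not treat LinUCB or contextual bandits.

## A Proofs of Theorems in Section 3

### A.1 Preliminaries

Positive constants $c,C$ depend only on the instance and may change between lines. Pathwise statements hold almost surely for large $t$. Functions of $(\theta,\tau)$ are evaluated at $(\theta_t,\tau_t)$ unless stated otherwise.

We repeatedly use one consequence of Assumption 2.2(a). **If $\theta\neq0$, arms with a common prediction have linearly independent features**, because there are at most $d$ of them.

Let $\pi_i=(1-\varepsilon_t)\sigma_i+\varepsilon_t/K$ and $m_t=K^{-1}\sum_{s\le t}\varepsilon_s\sim2\sqrt t/K$. Let $g_i(t)$ count the greedy pulls of arm $i$, and let $W_i(t)$ be the sum of the noise over all pulls of $i$. With $A=A_{t+1}$, least squares satisfies
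$$\sum_i n_i\hat r_i\varphi_i=0,\qquad \hat r_i:=r_i+W_i/n_i, \tag{1}$$
$$\theta_{t+1}-\theta_t=\frac{V_t^{-1}\varphi_A\,(Y_{t+1}-q_A)}{1+\varphi_A^\top V_t^{-1}\varphi_A}. \tag{2}$$

**Lemma A.1** [Forsgren, 1996]**.** *For nonnegative weights with an invertible design matrix, the weighted least-squares fit of any $y\in\mathbb R^K$ is a convex combination of the parameters that interpolate $y$ on $d$ linearly independent arms.*

Applying this to the $i$-th unit vector gives
$$|V_t^{-1}\varphi_i|\le C/n_i. \tag{3}$$
Standard concentration and Borel–Cantelli give the following.

* **(P1)** $n_i=g_i+m_t+O(t^{1/4}\log t)$ and $W_i=O(\sqrt{n_i}\log n_i)$.
* **(P2)** $\theta_t$ eventually lies in a deterministic ball, by Lemma A.1, and $\theta_{t+1}-\theta_t\to0$.
* **(P3)** All but finitely many greedy pulls satisfy $q_A\ge\max_iq_i-2\tau_t\log t$.

Put $\ell_t=\sum_i\pi_i/n_i$. For deterministic nonincreasing $\beta_t\ge0$,
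$$\sum_t\beta_t/t<\infty\quad\Longrightarrow\quad\sum_t\beta_t\ell_t<\infty. \tag{4}$$
Indeed, since $n_i(t)\le t$, we have $\mathbb E\sum_t\beta_t\ell_t=\mathbb E\sum_t\beta_t/n_{A_{t+1}}(t)\le K\sum_n\beta_{\max(n,K)}/n$.

Define
$$a=\sum_i\sigma_ir_i\varphi_i,\qquad b=\frac1K\sum_ir_i\varphi_i,\qquad\langle u,v\rangle=u^\top V_t^{-1}v,\qquad\|u\|^2=\langle u,u\rangle .$$
Since $c\sqrt t\,I\preceq V_t\preceq CtI$, we have $\|a\|^2\ge c|a|^2/t$ and $\|\varepsilon_tb\|^2\le Ct^{-3/2}$.

**Lemma A.2.** *Let $f(\theta,\tau)$ have first and second derivatives bounded by a power of $1/\tau$, for small $\tau$ and bounded $\theta$. Then $f_t=f(\theta_t,\tau_t)$ satisfies*
$$f_{t+1}-f_t=\langle\nabla f,(1-\varepsilon_t)a+\varepsilon_tb\rangle+(\tau_{t+1}-\tau_t)\,\partial_\tau f+e_t,$$
*where $\sum e_t$ converges almost surely over any given predictable set of rounds.*

*Proof.* Discard the finitely many, predictable rounds in which $\theta_t$ is outside the ball or some $n_i<m_t/2$. By (2) and (3), the increment of $\theta_t$ has conditional mean
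$$V_t^{-1}\big((1-\varepsilon_t)a+\varepsilon_tb\big)+O(t^{-1/2}\ell_t)$$
and conditional second moment $O(t^{-1/2}\ell_t)$. By (4), both error bounds remain summable after multiplication by any power of $\log t$. So does $(\tau_{t+1}-\tau_t)^2$. Hence the Taylor remainder is absolutely summable, and the martingale part has summable conditional variances. ∎

### A.2 The Largest Prediction Converges

**Proposition A.3.** *Almost surely there is an arm $k$ with $\max_iq_i(\theta_t)\to\mu_k$ and $n_k/t\to1$.*

*Proof.* Let $\rho=\sum_i\sigma_i|r_i|$. On the ball, for small $\tau$,
$$|a|\ge c\rho-Ce^{-c/\tau}. \tag{5}$$
By compactness it suffices to check this near each $\theta_0$. If $\theta_0\ne0$, its maximizing arms are linearly independent, and all other arms have $\sigma_i\le e^{-c/\tau}$ nearby. Near $\theta_0=0$, Assumption 2.3 gives $|a|\ge c$.

*The potential.* Set
$$S=C_0+\tau\log\sum_ie^{q_i/\tau},\qquad x=\tau+\sum_i\sigma_ir_i,\qquad\bar\varphi=\sum_i\sigma_i\varphi_i,$$
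where $C_0$ makes $S\ge1$ on the ball. Differentiation gives $\nabla S=\bar\varphi$ and $\tau\nabla x=a-x\bar\varphi$. Thus $a$ is a positive multiple of $\nabla(xe^{S/\tau})$. We use a bounded substitute for that function:
$$\Psi=\frac{Sx}{R}+\tau\operatorname{arsinh}\frac{x}{\tau^3},\qquad R=\sqrt{x^2+\tau^6}.$$
With $Q=S\tau^5/R^3$ and $P=Q+1/R$, we have
$$\nabla\Psi=Pa-Qx\bar\varphi .$$
Now $Q\le P$, $Qx^2\le C\tau^2$, and $\|\bar\varphi\|^2\le\sum_i\sigma_i/n_i\le2\ell_t$. Young's inequality therefore gives
$$\langle\nabla\Psi,(1-\varepsilon_t)a+\varepsilon_tb\rangle\ge\tfrac12P\|a\|^2-C\tau_t^2\ell_t-CPt^{-3/2}.$$
The last two terms are summable, by (4) and $P\le C\tau^{-4}$.

*The change of temperature.* Let $H\in[0,\log K]$ be the entropy of $\sigma$. Then $\partial_\tau S=H$ and
$$\tau\partial_\tau x=\tau-\sum_i\sigma_ir_i(\log\sigma_i+H).$$
Splitting the sum according to whether $\sigma_i\ge\tau$ gives $|\tau\partial_\tau x|\le C(\rho+\tau)\log(1/\tau)$. Also
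$$\tau\partial_\tau\Psi=\tau P(\tau\partial_\tau x-3x)+O(\tau\log(1/\tau)).$$
Since $|\tau_{t+1}-\tau_t|\le2\tau_t/(t\log t)$,
$$|(\tau_{t+1}-\tau_t)\partial_\tau\Psi|=o(1/t)\,\big(\tau+\tau P(\rho+\tau)\big).$$
If $\rho\le\tau/2$, then $x\ge\tau/2$ and $P\le C/\tau$, so this is $O(\tau_t/t)$, which is summable. If $\rho>\tau/2$, then (5) gives $\tau P(\rho+\tau)\le6P\rho^2\le CtP\|a\|^2$.

By Lemma A.2, $\Psi_{t+1}-\Psi_t$ is thus at least $\frac14P\|a\|^2$ plus a term of a convergent series. As $\Psi$ is bounded,
$$\Psi_t\text{ converges},\qquad\sum_tP\|a\|^2<\infty. \tag{6}$$

*Convergence of $S_t$.* In rounds with $|x|>\tau^2$ we have $|\Psi_t|=S_t+o(1)$. In the other rounds $1/P\le R\le2\tau^2$, so
$$|\langle\bar\varphi,(1-\varepsilon_t)a+\varepsilon_tb\rangle|\le P\|a\|^2+C\tau_t^2\ell_t+C\tau_t^{-2}t^{-3/2}.$$
By Lemma A.2, the increments of $S_t$ over those other rounds form a convergent series. Hence $S_t$ changes by $o(1)$ during any late run of them. It follows that $S_t$ converges, and so $\max_iq_i$ converges to some $v$.

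Finally, $P\ge c$, so (5) and (6) give $\sum_t\rho_t^2/t<\infty$. By Kronecker's lemma, the time average of $\rho_t$ tends to zero. So does that of $\sum_i\sigma_i|\mu_i-v|\le\rho_t+o(1)$. The means are distinct, so $v=\mu_k$ for one arm $k$, and the time average of $\sigma_k$ tends to one. The martingale strong law gives $n_k/t\to1$. ∎

### A.3 The Estimate Converges

**Proposition A.4.** *Let $k$ be as in Proposition A.3. Almost surely $\theta_t\to\theta^\circ=\theta_{k,J}$ for some $J$, and $q_i(\theta^\circ)<\mu_k$ outside $J\cup\{k\}$. For $j\ne k$ we have $g_j/m_t\to w_j$, where $w_j>0$ on $J$ and $w_j=0$ elsewhere. With $r^\circ_i=r_i(\theta^\circ)$, the numbers $w_j$ are determined by*
$$\sum_{i\ne k}(1+w_i)r^\circ_i\varphi_i\in\operatorname{span}\varphi_k. \tag{7}$$

*Proof.* Let $N=t-n_k$, and let $n^\dagger$ be the $(d+1)$-th largest count. The $d$ most pulled arms are linearly independent, so (1) gives
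$$n_i|\hat r_i|\le Cn^\dagger\le CN\quad\text{for all }i. \tag{8}$$
At a late greedy pull of $j\ne k$, (P3) gives $\hat r_j=\mu_j-\mu_k+o(1)$. Hence $n_j\le Cn^\dagger$ at that time. Since $n^\dagger$ is nondecreasing and at least $m_t/2$, we obtain $N\le Cn^\dagger$ at all late times. So at least $d$ arms other than $k$ have counts at least $cN$.

Let $\Theta(n)$ minimize $\sum_{j\ne k}n_jr_j^2$ subject to $q_k=\mu_k$. This map is scale invariant, and it is smooth at weights with the property just established. Dividing (1) by $N$ shows that $\theta_t=\Theta(n(t))+o(1)$.

*Limit paths.* Start at a time $T$ and use the clock $s=N(t)/N(T)\in[1,2]$. The functions $m_t/N(T)$ and $g_j(t)/N(T)$, for $j\neq k$, are nondecreasing. By (P1) they satisfy
$$(K-1)m+\sum_{j\ne k}g_j=s$$
up to $o(1)$. Every sequence $T\to\infty$ therefore has a subsequence along which they converge uniformly to nondecreasing Lipschitz functions satisfying this identity exactly.

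Along that subsequence, the estimates converge uniformly to the Lipschitz path $\theta(s)=\Theta\big((m(s)+g_j(s))_j\big)$. By (P3), $g_j$ increases only where $q_j(\theta(s))=\mu_k$. A Lipschitz function has zero derivative almost everywhere on a level set, so $g_j'q_j'=0$ almost everywhere. Also $q_k'=0$.

Differentiating the optimality condition for $\Theta$ gives
$$\sum_{j\ne k}\big[(m'+g_j')r_j-(m+g_j)q_j'\big]\varphi_j\in\operatorname{span}\varphi_k. \tag{9}$$
Taking the inner product with $\theta'$ yields
$$\sum_{j\ne k}(m+g_j)(q_j')^2=-m'\,(L\circ\theta)'. \tag{10}$$

Suppose $m'=0$ at a point where these identities hold. Then (10) forces $\theta'=0$, and (9) gives $\sum_jg_j'r_j\varphi_j\in\operatorname{span}\varphi_k$. The arms with $g_j'>0$ tie with $k$ and have $r_j=\mu_j-\mu_k\ne0$. Linear independence forces $g'=0$, contradicting $(K-1)m'+\sum_jg_j'=1$.

Thus $m'>0$ almost everywhere, and $L$ is nonincreasing along every limit path. If $L$ is constant along the path, then $\theta'=0$, and (9) shows that the path is a single point of the finite set $\mathcal S=\{\theta_{k,J}\}_J$.

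*Convergence.* Suppose $L(\theta_t)$ does not converge. Choose $\lambda<\lambda'$ strictly between its lower and upper limits, with $\lambda\notin L(\mathcal S)$. There are times $T\to\infty$ with $L(\theta_T)\to\lambda$, after which $L(\theta_t)$ stays at least $\lambda$ until it reaches $\lambda'$. But along a limit path from these times, $L$ never exceeds $\lambda$ and ends strictly below it. This is a contradiction.

So $L(\theta_t)$ converges, and all limit points of $\theta_t$ lie in $\mathcal S$. By (P2), $\theta_t$ converges to some $\theta_{k,J}$.

By Assumption 2.2(b), arms outside $J\cup\{k\}$ are strictly below $\mu_k$ at the limit. They receive only finitely many greedy pulls. Dividing (1) by $m_t$ and using the independence of $J\cup\{k\}$ gives $g_j/m_t\to w_j\ge0$ and (7). If $w_j=0$ for some $j\in J$, then $\theta^\circ=\theta_{k,J\setminus\{j\}}$, contradicting Assumption 2.2(b). ∎

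### A.4 No Better Arm Ties at the Limit

Fix $k$ and $J\ne\emptyset$ such that the event $\mathcal E$ on which Proposition A.4 holds with this pair has positive probability. On $\mathcal E$ we have $N=O(\sqrt t)$, and (8) gives $r_k=O(t^{-1/2}\log t)$. By Sherman–Morrison, $m_tV_t^{-1}$ converges to a deterministic positive semidefinite matrix $M$ with kernel $\operatorname{span}\varphi_k$.

Let $\Phi_J$ have rows $\varphi_j^\top$, $j\in J$, and define
$$G=\Phi_JM\Phi_J^\top\succ0,\qquad D=\operatorname{diag}(w_jr^\circ_j)_{j\in J},\qquad y_j=\frac{q_j-q_k}{\tau_t}-\log\frac{w_j\varepsilon_t}K .$$
Thus $\sigma_j=\sigma_k(\varepsilon_t/K)w_je^{y_j}$. The matrix $D$ is invertible, and its positive entries correspond to the better arms. Exponentials of vectors are taken coordinatewise.

**Lemma A.5.** *On $\mathcal E$, $y\to0$ almost surely.*

*Proof.* Run a clock $s$ that advances by $1/(m_t\tau_t)$ at each pull of an arm other than $k$. Exploration alone gives $s\ge c/\tau_t$, whereas $|y|=o(1/\tau_t)$. Hence
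$$|y|=o(s). \tag{11}$$

*The mean dynamics.* Given that the next arm is not $k$, it is $i$ with probability
$$\frac{1+\mathbb 1\{i\in J\}w_ie^{y_i}}{K-1+w^\top e^y}+o(1).$$
This is immediate if $\sigma_k\ge1-\sqrt{\varepsilon_t}$. Otherwise greedy pulls from $J$ dominate exploration, and both this expression and the true probability equal $\mathbb 1\{i\in J\}w_ie^{y_i}/w^\top e^y+o(1)$.

By (2) and (7), such a pull changes $y$ in conditional mean by $(X(y)+o(1))/(m_t\tau_t)$, where
$$X(y)=\frac{GD(e^y-\mathbf 1)}{K-1+w^\top e^y}$$
is bounded and Lipschitz. The other contributions to $y$ are negligible:

* The martingale errors at these pulls form a convergent series, because $N=O(\sqrt t)$ makes $\sum(m_t\tau_t)^{-2}$ finite over them.
* A pull of $k$ contributes conditional mean $O(t^{-3/2}\log^3t)$ and variance $O(t^{-2}\log^4t)$, by (3). These contributions also form a convergent series.
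* By (P1), one unit of $s$ lasts $O(t\tau_t)$ rounds. During it, the changes in $\varepsilon_t$ and $\tau_t$ move $y$ by $o(1)$.

Hence $y(s+u)-y(s)=\int_s^{s+u}X(y)+o(1)$, uniformly for $u\in[0,1]$. For any $f$ with bounded first and second derivatives near the path, the increment of $f(y)$ is then $\int\nabla f^\top X+o(1)$. Rates of change below are meant in this sense.

*The coordinates of $y$ are bounded above.* Let $z=\log\sum_je^{y_j}$, $p=\nabla z$ and $\zeta=\mathbf 1^\top Dp$. Then $\nabla\zeta+\zeta\nabla z=Dp$ and $X=GDp/(w^\top p)+O(e^{-z})$. So there is $z_0$ such that
$$(\nabla\zeta+\zeta\nabla z)^\top X\ge c\qquad\text{when }z\ge z_0.$$
For a small constant $\delta>0$, the following therefore hold in this region, at rates bounded away from zero:

* $\zeta$ increases while $|\zeta|\le2\delta$;
* $z+\log\zeta$ increases while $\zeta\ge\delta/2$;
* $z+\log|\zeta|$ decreases while $\zeta\le-\delta/2$.

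Take $z_1$ sufficiently large. Suppose that $z\ge z_1$ and $\zeta\ge-\delta$ at a late time. Then $\zeta$ reaches $3\delta/2$ in bounded time and stays above $\delta$ as long as $z\ge z_0$. Meanwhile $z+\log\zeta$ grows linearly and $\log\zeta$ is bounded. So $z$ never returns to $z_0$ and grows linearly, contradicting (11).

Thus eventually $\zeta<-\delta$ whenever $z\ge z_1$. By the third property, $z$ is eventually bounded above.

*Convergence.* Where $z$ is bounded above, the function
$$E(y)=\sum_jD_{jj}(e^{y_j}-1-y_j)$$
has bounded first and second derivatives, and $\nabla E^\top X\ge c\min(1,|y|^2)$. For each $\eta>0$, it therefore increases at a rate bounded away from zero while $|E|\ge\eta$.

It follows that eventually $E\ge-2\eta$. If $E\ge2\eta$ at a late time, then $E$ grows linearly, contradicting (11) and $|E|\le C(1+|y|)$. Hence $E\to0$, and so $\int_s^{s+1}\min(1,|y|^2)\to0$. Since $X$ is bounded, $y\to0$. ∎

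**Proposition A.6.** *$J$ contains no arm better than $k$.*

*Proof.* Suppose it does. The matrix $B=GD/2$ is similar to $G^{1/2}DG^{1/2}/2$. It is therefore diagonalizable with real nonzero eigenvalues, and by Sylvester's law at least one is positive. Let $2\beta$ be their smallest modulus. We show that two independent continuations of a run cannot both be likely to stay near $\theta^\circ$.

*Two copies.* Fix a small $\eta>0$. Constants below do not depend on $\eta$. Call a round *good* if $n_k\ge t/2$ and
$$|\theta_t-\theta^\circ|,\quad|y|,\quad|m_tV_t^{-1}-M|\ \le\ \eta .$$
On $\mathcal E$, all late rounds are good. By Lévy's zero–one law, there are histories of arbitrarily large length $T$ given which all rounds from $T$ on are good with probability at least $1-\eta$. Fix one, with $T$ large depending on $\eta$, and run two independent continuations.

Put
$$\gamma=\frac1{T\tau_T},\qquad u=\gamma(t-T),\qquad\omega^2=\frac{\varepsilon_T}{\gamma}=\tau_T\sqrt T .$$
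We follow the copies over the window $0\le u\le(\log T)^{3/2}$. It has $o(T)$ rounds, so $\varepsilon_t,\tau_t,m_t$ are constant on it up to factors $1+o(1)$.

In this proof, $\delta$ denotes the difference between the copies. Let $U_i$ be the martingale part of $n_i(t)-n_i(T)$. Stop the martingales $\delta U_i$ and $\delta W_i$ when either copy first has a bad round, and set
$$\mathcal N=1+\sup_t e^{-\beta u}\Big(\sum_{i\ne k}(|\delta U_i|+|\delta W_i|)+T^{-1/4}|\delta W_k|\Big).$$
In good rounds $\pi_i=O(\varepsilon_T)$ for $i\ne k$. Doob's inequality, summed over unit intervals of $u$, gives $\mathbb E\mathcal N\le C\omega$.

*Linearization.* Assume for now that both copies stay good. Define
$$v_t=\Phi_JM\sum_{i\ne k}(r_i^\circ\,\delta n_i+\delta W_i)\varphi_i,\qquad h_t=|v_t|+\mathcal Ne^{\beta u}.$$
Outside $J\cup\{k\}$ we have $\delta\pi_i=O(T^{-2})$, so $|\delta n_i|\le|\delta U_i|+1$. Since $G$ is invertible and $r_j^\circ\neq0$ on $J$, it follows that $|\delta n_i|\le Ch_t$ for all $i\ne k$. The same holds for $i=k$, because the differences sum to zero.

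Let $\tilde r_i$ be the residuals of the second copy. Subtracting the two normal equations gives the exact identity
$$\delta\theta=V_t^{-1}\sum_i(\tilde r_i\,\delta n_i+\delta W_i)\varphi_i .$$
Use (3) for the term $i=k$, and recall that $M\varphi_k=0$. We obtain $m_t\tau_t\,\delta y=v_t+O(\eta h_t)$. For $j\in J$, the softmax formula gives
$$\delta\pi_j=(\varepsilon_t/K)\big(w_j\,\delta y_j+O(\eta|\delta y|)\big)+O(T^{-2}).$$
As $\varepsilon_t/(Km_t\tau_t)\sim\gamma/2$, these combine to
$$v_{t+1}=(I+\gamma B)v_t+O(\gamma\eta h_t)+\xi_t,\qquad v_T=0. \tag{12}$$
Here $\xi_t$ is the increment of the stopped martingale $\Phi_JM\sum_{i\ne k}(r_i^\circ\delta U_i+\delta W_i)\varphi_i$. Its partial sums are bounded by $C\mathcal Ne^{\beta u}$.

*Staying good forces a cancellation.* Let $\bar v=\sup_te^{-\beta u}|v_t|$. In eigen-coordinates, solve (12) forward from $T$ for negative eigenvalues, and backward from the end of the window for positive ones.

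Summation by parts bounds the weighted noise terms by $C\mathcal N$. The terminal value contributes at most $C\mathcal N$, because $|\delta n_i|\le T$ and $Te^{-\beta(\log T)^{3/2}}\to0$. Summing the geometric series gives
$$\bar v\le C\eta(\bar v+\mathcal N)+C\mathcal N,$$
so $\bar v\le C\mathcal N$ for small $\eta$.

Let $f$ be a left eigenvector of $B$ with eigenvalue $\lambda\ge2\beta$, and define
$$\Xi=\sum_t(1+\gamma\lambda)^{-(t+1-T)}f^\top\xi_t .$$
In the backward formula for $f^\top v_T=0$, the terminal term is $o(\bar v)$ and the error terms sum to $O(\eta\mathcal N)$. Thus $|\Xi|\le C\eta\mathcal N$ whenever both copies stay good. Markov's inequality for $\mathcal N$ now gives
$$\mathbb P\big(|\Xi|\le C\sqrt\eta\,\omega\big)\ge1-2\eta-C\sqrt\eta. \tag{13}$$

*The cancellation is unlikely.* Some $j\in J$ has $f^\top\Phi_JM\varphi_j\,r_j^\circ\ne0$. In a good round this arm has probability at least $\varepsilon_t/K$. Arm $k$, which contributes zero, has probability at least $1/2$.

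Before stopping, $f^\top\xi_t$ therefore has conditional variance between $c\varepsilon_T$ and $C\varepsilon_T$, and conditional fourth moment at most $C\varepsilon_T$. Stopping has probability at most $2\eta$. Hence $\mathbb E\Xi^2\ge c\omega^2$, and Rosenthal's martingale inequality gives $\mathbb E\Xi^4\le C\omega^4$.

By Paley–Zygmund, $\mathbb P(|\Xi|\ge c\omega)\ge c$. For small $\eta$ this contradicts (13). ∎

**Proof of Theorem 3.1.** There are finitely many pairs $(k,J)$. By Propositions A.3, A.4 and A.6, almost surely $n_k/t\to1$ and $\theta_t\to\theta_{k,J}$, where $J$ contains only arms worse than $k$. All arms outside $J\cup\{k\}$ are predicted strictly below $\mu_k$.

Equation (7) is then the KKT condition of (QP$_k$), with $\nu_j^k=w_j(\mu_k-\mu_j)\ge0$. Hence $\theta_{k,J}=\theta^k$ and $k$ is stable. The counts follow from $n_j/m_t\to1+w_j$. ∎

### A.5 Every Stable Arm Occurs

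**Proof of Theorem 3.2.** Let $k$ be stable and let $J$ be the set of active inequality constraints at $\theta^k$. The arms in $J$ are worse than $k$. Those outside $J\cup\{k\}$ are predicted strictly below $\mu_k$.

Consider an auxiliary algorithm with the same exploration. In non-exploration rounds it pulls $k$ if $n_k<t/2$. Otherwise it applies the hard or soft rule restricted to $J\cup\{k\}$. Facts (P1) and (P2) hold for it, and (P3) holds for unforced pulls with the maximum taken over $J\cup\{k\}$. We first show that it settles on $k$ almost surely.

*Counts.* Eventually $n_k\ge t/3$, and arms outside $J\cup\{k\}$ have counts $O(m_t)$. By (1) and linear independence, $n_i|\hat r_i|\le Cm_t$ on $J\cup\{k\}$. In particular $q_k\to\mu_k$.

A late greedy pull of $j\in J$ has $q_j\ge\mu_k-o(1)$, and hence $|\hat r_j|\ge c$. So $g_j=O(m_t)$. It follows that $n_k/t\to1$ and the forced pulls cease.

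*Convergence.* Let $\psi_j(\theta)=\frac12\big(r_j(\theta)^2-(\mu_k-\mu_j)^2\big)$ and define
$$\Gamma(m,g)=mL(\theta^k)-\min_{q_k(\theta)=\mu_k}\Big[mL(\theta)+\sum_{j\in J}g_j\psi_j(\theta)\Big].$$
Let $\vartheta$ be the minimizer. At $(m,g)=(m_t,g(t))$, equation (1) gives $\vartheta=\theta_t+o(1)$. Since $\psi_j(\theta^k)=0$, strong convexity gives
$$\Gamma\ge cm|\vartheta-\theta^k|^2 .$$
By the envelope theorem, convexity of $L$, and the KKT condition at $\theta^k$,
$$\partial_{g_j}\Gamma=-\psi_j(\vartheta),\qquad\partial_m\Gamma=L(\theta^k)-L(\vartheta)\le\sum_{j\in J}\nu_j^k\big(q_j(\vartheta)-\mu_k\big).$$
These derivatives are bounded and change by $o(1)$ in one round.

At a greedy pull of $j$ we have $q_j\ge\mu_k-o(1)$, so $\psi_j\ge-o(1)$. The increments of $g$ therefore add at most $o(m_t)$ to $\Gamma$.

Next fix $\eta>0$. A late round with $\max_{j\in J}q_j>\mu_k+\eta$ either explores or pulls from $J$. There are $O(\sqrt t)$ such rounds up to time $t$, so together they add $O(\log t)$ to $m_t$. In all other late rounds, $\partial_m\Gamma\le C\eta$.

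Hence $\Gamma\le(C\eta+o(1))m_t$ for every $\eta$, and $\theta_t\to\theta^k$.

*Change of measure.* Along almost every auxiliary run, arms outside $J\cup\{k\}$ are eventually a fixed distance below the top. From then on, the action probabilities of the original and auxiliary algorithms agree in the hard case. In the soft case they differ by $O(e^{-c/\tau_t})$.

After initialization, both algorithms give every arm probability at least $\varepsilon_t/K$. So the likelihood ratio of the original history law to the auxiliary one converges to some $\Lambda\in(0,\infty)$, almost surely under the auxiliary law. By the Lebesgue decomposition,
$$\mathbb P(\text{settle on }k)\ge\mathbb E_{\rm aux}\big[\Lambda\,\mathbb 1\{\text{settle on }k\}\big]>0.\qquad∎$$

### A.6 Consequences

**Proof of Corollary 3.3.** If there is no trap, Theorem 3.1 shows that the run settles on $\star$. Summing $\Delta_jn_j(T)$ gives the stated limit, and bounded convergence gives $\mathbb E\,\mathrm{Reg}(T)=o(T)$. If $k$ is a trap, then $\mathrm{Reg}(T)/T\to\Delta_k>0$ with positive probability by Theorem 3.2. Fatou's lemma gives linear expected regret. ∎

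**Proof of Proposition 3.4.** Suppose $\sum_i\lambda_i\mu_i\varphi_i=0$ for a probability vector $\lambda$. Its support is linearly dependent, so it has more than $d$ arms and spans $\mathbb R^d$. The $\lambda$-weighted fit is then zero, contradicting robustness.

Now let $k$ be stable. Give weight $1+\nu^k_j/(\mu_k-\mu_j)$ to each $j\ne k$, and let the weight of $k$ tend to infinity. By the KKT condition, the weighted fits converge to $\theta^k$. Lemma A.1 then places $\theta^k$ in the convex hull of the interpolants.

By robustness, each interpolant ranks $\star$ strictly first, and hence so does $\theta^k$. Thus $k=\star$ and no inequality constraint is active. A stable arm exists by Theorem 3.1, so $\nu^\star=0$. ∎

## B Proof of Theorem 4.1

Assumptions 2.2 and 2.3 hold almost surely. In this section, constants depend only on $\alpha$, and $K$ is large. Call $(k,J)$ *admissible* if $q_i(\theta_{k,J})<\mu_k$ for all $i\notin J\cup\{k\}$.

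**Step 1: admissible pairs have many ties.** We show that for some $\kappa>0$, with probability at least $1-Ce^{-cK}$, every admissible pair has $|J|>\kappa K$.

Fix $(k,J)$ with $|J|\le\alpha K/4$. Let $I$ be the complement of $J\cup\{k\}$, let $n=|I|$, and let $\Phi_I$ be the feature matrix of $I$. Condition on $\mu_k$, on the features of $J\cup\{k\}$, and on all first coordinates.

The constraint set of $\theta_{k,J}$ can be written as $\theta_0+\mathbb Rf+U$. Here $U$ is a subspace of vectors with first coordinate zero, $\dim U\ge d-|J|-2$, and $\theta_0,f\perp U$. Then $\Phi_IU$ is a uniformly random subspace of $\mathbb R^n$, independent of $(\mu_I,\Phi_I\theta_0,\Phi_If)$.

Let $v$ be the projection of $\mu_I-\Phi_I\theta_0$ onto $(\Phi_If)^\perp$. Its norm is the distance from $\mu_I$ to an independent line. The points of the unit cube within $s\sqrt n$ of a line are covered by $O(1/s)$ balls, each of volume at most $(Cs)^n$. So $|v|\ge c\sqrt n$, except with exponentially small probability.

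The residual vector $r=\mu_I-\Phi_I\theta_{k,J}$ is the projection of $v$ onto a uniformly random subspace of $(\Phi_If)^\perp$. Its relative dimension is bounded away from $0$ and $1$. With $\Pi=\operatorname{span}(v,\Phi_If)$, rotational invariance lets us write
$$r=r_\Pi+\varrho\,\frac{g-g_\Pi}{|g-g_\Pi|},\qquad|r_\Pi|\le|v|,\qquad\varrho=|v|\sqrt{Z(1-Z)}.$$
Here $Z=|r|^2/|v|^2$ has a Beta law, $g$ is an independent standard Gaussian vector, and the subscript $\Pi$ denotes projection. Except with exponentially small probability, $\varrho\ge c|v|$ and $|g|\le2\sqrt n$.

Admissibility implies $r_i\ge-1$ for all $i\in I$. At least $n/2$ indices, chosen independently of $g$, have $|r_{\Pi,i}|\le2|v|/\sqrt n$. On those indices, admissibility forces $g_i\ge g_{\Pi,i}-C_1$ for a constant $C_1$.

Except with exponentially small probability, a constant fraction of them have $g_i<-C_1-1$. Admissibility then forces $|g_\Pi|^2\ge cn$, which is exponentially unlikely because $\dim\Pi\le2$.

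So each such pair is admissible with probability at most $Ce^{-cK}$. For small $\kappa$ there are at most $e^{cK/2}$ pairs with $|J|\le\kappa K$, and a union bound completes the step.

**Step 2: many ties are unlikely to be all worse.** Fix the features and a pair $(k,J)$. The point $\theta_{k,J}$ does not depend on the means $\mu_j$, $j\in J$, because those residuals are constant on its constraint set. Its multipliers, defined by
$$\nabla L(\theta_{k,J})+\sum_{j\in J}\nu_j\varphi_j\in\operatorname{span}\varphi_k,$$
have the form $\nu_j=\mu_j-b_j$, where $b_j$ depends only on the means outside $J$.

Let $F_{k,J}$ be the event that $(k,J)$ is admissible and $\mu_j\ge b_j$ for all $j\in J$. On this event, $\theta_{k,J}$ is the unique minimizer of $L$ subject to $q_k=\mu_k=\max_iq_i$, and its active set is $J$. So for fixed $k$ these events are disjoint. If $k$ is stable, one of them occurs with $\mu_j<\mu_k$ for every $j\in J$.

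Given $F_{k,J}$ and the means outside $J$, the variables $\mu_j$, $j\in J$, are independent uniforms conditioned to be at least $b_j$. They are all below $\mu_k$ with probability at most $\mu_k^{|J|}$. Summing over $J$ gives
$$\mathbb P\big(k\text{ is stable with more than }\kappa K\text{ active constraints, and }\mu_k\le1-s\big)\le e^{-s\kappa K}.$$

Take $s=2\log K/(\kappa K)$ and sum over $k$. Together with Step 1, this shows that with probability at least $1-C/K$, every stable arm has $\Delta_k\le s$ and a nonempty active set.

A stable arm exists by Theorem 3.1, and the proof of Proposition 3.4 shows that on a robust instance its active set is empty. So the instance is not robust. The regret bound follows from Theorem 3.1. ∎
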